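\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,algorithm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hh}{\hat{H}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\Zh}{\hat{Z}}
\newcommand{\xih}{\hat{\xi}}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\T}{^{\intercal}}
\newcommand{\form}[1]{\langle #1 \rangle}
\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Learning Stable Models of Every Lower Order\\ from a Stable SISO Plant}
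\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an adaptive observer whose order is too low can be made to learn a stable model. When an observer of order $k$ is persistently excited by $k$ sinusoids, the gradient law drives the prediction error to zero and leaves no parameter free, and the model it finds may be unstable. We prove that this can always be avoided by the choice of frequencies. For every stable, strictly proper SISO plant of order $n$ with noise free measurements, and every $k \le n$, there is a nonempty open set of frequencies for which the learned model is stable and of order $k$. The model can also be made to inherit a strict gain bound, or strict positive realness, from the plant. The frequencies are constructed from the plant's frequency response, and we show that they cannot be chosen independently of the plant.
\end{abstract}

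\section{Introduction}

This paper investigates what an adaptive observer learns while its order is still too low. In the neuromorphic identification framework of Ghadieh and Broucke \cite{GB26}, the observer order is raised by one from each experiment to the next, and the experiment of order $k$ needs only $k$ sinusoids. They show that the undermodeled observer is persistently excited for almost every choice of the frequencies, and they relate the scheme to motor learning, which proceeds from simple behaviors to complex ones. Parameters, however, are adapted only after the true order has been found. A learner that proceeds from simple to complex should hold a usable model at the earlier stages as well.

The gradient law can be run at those stages, and under persistent excitation it converges to a model that predicts the steady-state output perfectly. That model need not be stable. The third-order example of \cite{GB26} has transfer function $6s^2/((s+1)(s+2)(s+3))$. With the input $\sin 2t$, the first stage learns $24/(18-7s)$. Nothing in the prediction error reveals the instability. Nor is any parameter left to repair it, since $k$ sinusoids impose $2k$ real conditions on $2k$ parameters. The frequencies are the only remaining freedom. The question of this paper is whether that freedom is always enough.

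\subsection{Literature Review}

The observer goes back to Kreisselmeier \cite{K77}. Recent studies of order mismatch mostly treat models whose order is too high. They determine the limit of recursive least squares \cite{LB24}, establish stability of the surplus modes \cite{LEE25}, or remove those modes during adaptation \cite{GB26b}. For undermodeled least squares in discrete time, a white input yields a stable model, while other inputs need not \cite{MR76,SS81}. With a white input the prediction error of an undermodeled fit does not vanish, so those results concern a different regime.

The model learned from $k$ sinusoids is the rational interpolant of the frequency response that is computed in the Loewner framework \cite{MA07}. Its possible instability is well known and is commonly handled by modifying the model \cite{GA16,AG23}. The general stability guarantees known to us are of two kinds. The first uses two states for each nonzero frequency, and spends the resulting freedom on stability or structure \cite{A10,GPBS12,JB25}. The second imposes all $2k$ conditions on $k$ states, but at points off the imaginary axis: mirror images of the model poles \cite{ML67}, or spectral zeros \cite{ANT05,SOR05}. Such points do not correspond to sinusoidal inputs. We are not aware of an earlier theorem that imposes all $2k$ conditions on the imaginary axis and obtains stability for every plant and every order.

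The closest earlier work is in network synthesis. Brune's method \cite{B31} realizes a positive real function as a cascade of sections, each tuned to a frequency at which a real part is minimal; see \cite{DD84} for its connection with boundary interpolation. Our Lemma~\ref{lem:section} is Brune's step. In nondegenerate cases, cutting his cascade after a complete section gives a passive interpolant with repeated nodes, and we regard that fact as implicit in the classical theory. A section usually has degree two, however, so the cascade can skip every other order.

\subsection{Contributions}

The main result, Theorem~\ref{thm:main}, states that for every stable, strictly proper SISO plant and every order up to its own, suitable frequencies make the gradient law learn a stable model of that order. The Nyquist plot of the model can be kept in any open disk, centered on the real axis, that contains the Nyquist plot of the plant. Each stage reuses all but at most one of the frequencies of the stage before. Theorem~\ref{thm:spr} gives the corresponding result for strictly positive real plants. In terms of model reduction, stable matching at $k$ suitable frequencies takes $k$ states, where the first group of methods above takes $2k$.

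Section~\ref{sec:under} identifies the learned model, shows that frequencies fixed in advance can fail at every stage considered, and states the main theorems. Section~\ref{sec:algorithm} gives the construction. It adds two ingredients to Brune's step. Lemma~\ref{lem:tone} uses a real axis crossing of a Nyquist plot to reach the orders that the cascade skips. Lemma~\ref{lem:admissible} shows that always choosing the highest peak frequency prevents loss of order and loss of stability, so that no genericity assumption is needed. Section~\ref{sec:examples} contains examples, and the proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}

All polynomials and rational functions have real coefficients. The {\em degree} of a rational function is its number of poles, including those at infinity, with multiplicity. Let $\Pi$ be the closed right half-plane together with the point $\infty$. We regard $\infty = \pm j\infty$ as a point of the imaginary axis, and we give $[0,\infty]$ its usual compact topology. We write $\|S\| = \sup_{s \in \Pi} |S(s)|$. Thus $\|S\| < \infty$ means that $S$ is proper and stable.

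A bounded signal $w(t)$ is {\em persistently exciting} (PE) if $\int_t^{t+\tau} w w\T \succeq cI$ for some $c,\tau > 0$ and all $t \ge 0$. We use two standard facts. A stationary signal is PE if and only if the time average $R[w]$ of $ww\T$ is positive definite \cite[Prop.~2.7.1]{SB89}. If $w$ is piecewise continuous and PE, and $\gamma > 0$, then $\dot x = -\gamma w w\T x$ is globally exponentially stable \cite[Thm.~2.5.1]{SB89}.

\begin{definition}
Let $\Omega = (\omega_1,\ldots,\omega_k) \in [0,\infty]^k$. A rational function $\Sh$ {\em matches} $S$ on $\Omega$ if $S - \Sh$ vanishes at the $2k+1$ points $\infty, \pm j\omega_1, \ldots, \pm j\omega_k$, counted with multiplicity. In particular, an entry $0$ or $\infty$ contributes a double zero. The list $\Omega$ is {\em regular} if its entries are distinct, positive, and finite.
\tqed
\end{definition}

\subsection{Positive Real Functions and Polynomial Pairs}

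A rational function $Z$ is {\em positive real} (PR) if it is analytic with $\re Z \ge 0$ in the open right half-plane. Sums of PR functions are PR, and so are reciprocals of nonzero ones. A pole of a PR function at $\infty$, at $0$, or at $\pm j\nu$ has principal part
\begin{align}
\label{eq:parts}
\kappa s \,, \qquad \frac{\kappa}{s} \,, \qquad \text{or} \qquad \frac{\kappa s}{s^2+\nu^2} \,, \qquad \kappa > 0 \,,
\end{align}
respectively, and subtracting this part leaves a PR function \cite{B31}. A stable, strictly proper $H$ is {\em strictly positive real} (SPR) if $\re H(j\omega) > 0$ for all $\omega \in \RR$ and $\lim_{\omega \to \infty} \omega^2 \re H(j\omega) > 0$.

To treat $\infty$ like any other point, we assign to a polynomial, or to a polynomial vector or matrix, a {\em nominal degree} $m$ that is at least its degree. Its value at $\infty$ is its coefficient of $s^m$. A polynomial of degree $m - l$ has a zero of order $l$ at $\infty$. Nominal degrees add under multiplication.

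If $S = b/a$ has degree $m$, with $a$ and $b$ coprime, the column vector $v = (b,a)$ of nominal degree $m$ is a {\em pair} for $S$. It vanishes nowhere on $\CC \cup \{\infty\}$. Conversely, if a vector $(b,a)$ of nominal degree $m$ vanishes nowhere and $a \not\equiv 0$, then $b/a$ has degree exactly $m$. For $x \in \CC^2$ we put
\begin{align*}
\form{x} := |x_2|^2 - |x_1|^2 \,,
\end{align*}
so that $|S(s)| < 1$ if and only if $\form{v(s)} > 0$.

\section{Problem Statement}

Consider a SISO plant $H(s) = \beta(s)/\alpha(s)$ with input $u$ and output $y$. The following is assumed throughout.

\begin{assumption}
\label{as:plant}
The polynomial $\alpha$ is monic and Hurwitz of degree $n \ge 1$. The polynomial $\beta$ is coprime to $\alpha$ and has degree less than $n$. The signals $u$ and $y$ are measured without noise.
\tqed
\end{assumption}

Fix an order $k \le n$, written $\bar n$ in \cite{GB26}. Let $(F,G)$ be in controllable canonical form with Hurwitz characteristic polynomial $f$ of degree $k$, so that $(sI-F)^{-1}G = (1,s,\ldots,s^{k-1})/f(s)$. The observer and the gradient law are
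\begin{subequations}
\label{eq:learner}
\begin{align}
\dot{\xih}_1 &= F \xih_1 + G y \,, & \dot{\xih}_2 &= F \xih_2 + G u \,, \\
e &= \thh\T \xih - y \,, & \dot{\thh} &= - \gamma e \xih \,,
\end{align}
\end{subequations}
with $\xih = (\xih_1,\xih_2)$ and $\gamma > 0$. For a regular list $\Omega$ of length $k$, the input is
\begin{align}
\label{eq:input}
u(t) = \sum_{i=1}^k A_i \sin(\omega_i t + \varphi_i) \,, \qquad A_i \ne 0 \,.
\end{align}

We identify vectors in $\RR^k$ with polynomials of degree less than $k$. A parameter $\theta = (\theta_1,\theta_2)$ defines a model by feeding $\theta\T\xih$ to the first filter in place of $y$. This model has transfer function $\theta_2/(f-\theta_1)$ and characteristic polynomial $(f-\theta_1)f$. It is therefore internally stable exactly when $f - \theta_1$ is Hurwitz.

\begin{problem}
\label{prob}
Determine whether, for every plant satisfying Assumption~\ref{as:plant} and every $1 \le k < n$, the frequencies in \eqref{eq:input} can be selected so that \eqref{eq:learner} converges to a stable model of order $k$.
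\tqed
\end{problem}

\section{Undermodeled Plant}
\label{sec:under}

\subsection{The Learned Model}

We begin by reducing the problem to interpolation. The argument is standard.

\begin{prop}
\label{prop:learn}
Let $\Omega$ be a regular list of length $k$, and suppose $\Hh = b/a$ has degree $k$ and matches $H$ on $\Omega$, where $a$ is monic of degree $k$. Consider \eqref{eq:learner}--\eqref{eq:input} with any initial conditions. Then $\xih$ is PE, and $e \to 0$ and $\thh \to (f-a,\,b)$ exponentially.
\tqed
\end{prop}

In this situation we say that $\Hh$ is {\em learned from $\Omega$}. It does not depend on the amplitudes, the phases, the filter, or the adaptation gain.

Our construction will produce lists with repeated, zero, or infinite entries. The next result allows them to be replaced by regular lists.

\begin{prop}
\label{prop:continuity}
Let $1 \le k \le n$, and suppose $b/a$ has degree $k$ and matches $H$ on $\Omega \in [0,\infty]^k$, where $a$ is monic of degree $k$. Then for every $\Omega'$ near $\Omega$, some $b'/a'$ of degree $k$, with $a'$ monic of degree $k$, matches $H$ on $\Omega'$. Moreover, $(a',b') \to (a,b)$ as $\Omega' \to \Omega$.
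\tqed
\end{prop}

\subsection{Frequencies Fixed in Advance}

Almost every choice of frequencies gives persistent excitation \cite{GB26}. Nothing similar holds for stability.

\begin{prop}
\label{prop:negative}
For every $N \ge 1$ and $\omega_{\max} > 0$ there is a plant satisfying Assumption~\ref{as:plant}, with $N < n \le 2N$, that has the following property. For every $1 \le k \le N$ and every regular $\Omega \in (0,\omega_{\max}]^k$, a model is learned from $\Omega$, and all $k$ of its poles lie in the open right half-plane.
\tqed
\end{prop}

In particular, if the frequencies are drawn from any distribution fixed in advance, then the probability of learning a stable model of a given order is arbitrarily small for some plants.

\subsection{Stable Learning at Every Order}

Since the order is raised one step at a time, we also keep track of how the input changes between stages.

\begin{definition}
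A {\em schedule} of length $n$ is a family of lists
\begin{align*}
\Omega_k = (\omega_1,\ldots,\omega_{k-1},\omega_k') \,, \qquad k = 1,\ldots,n \,,
\end{align*}
formed from numbers $\omega_k,\omega_k' \in [0,\infty]$, such that $\omega_k' = \omega_k$ for at least one of any two consecutive $k$. When $\omega_k' \ne \omega_k$, the frequency $\omega_k'$ is called {\em provisional}. The schedule is {\em regular} if every $\Omega_k$ is regular.
\tqed
\end{definition}

The following theorem answers Problem~\ref{prob}.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{as:plant} holds. Let $\cD \subset \CC$ be an open disk or open half-plane that is symmetric about the real axis and contains $H(\Pi)$. Then there is a regular schedule $\Omega_1,\ldots,\Omega_n$ with the following property. For each $k$, and each $\Omega$ in a neighborhood of $\Omega_k$, a model $\Hh$ of order $k$ is learned from $\Omega$, this model is stable, and $\Hh(\Pi) \subset \cD$.
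\tqed
\end{theorem}

For any $\rho > \|H\|$ one may take $\cD = \{|z| < \rho\}$. The theorem thus applies to every plant satisfying Assumption~\ref{as:plant}, and it gives $\|\Hh\| < \rho$ at all stages. The Nyquist plot of an SPR plant touches the boundary of the right half-plane at the origin, so that case needs its own statement.

\begin{theorem}
\label{thm:spr}
Suppose Assumption~\ref{as:plant} holds and $H$ is SPR. Then there is a regular schedule $\Omega_1,\ldots,\Omega_n$ such that, for each $k$ and each $\Omega$ in a neighborhood of $\Omega_k$, an SPR model of order $k$ is learned from $\Omega$.
\tqed
\end{theorem}

\begin{remark}
No other number of sinusoids gives both persistent excitation and a vanishing prediction error for all plants. With fewer than $k$, the rank of $R[\xih]$ is less than $2k$. With more than $k$, there may be no parameter for which the error vanishes, whatever the frequencies. Indeed, let $H = \sum_{i=1}^n 1/(s+i)$ with $n > k$. Suppose that $aH - b$, with $\deg a = k > \deg b$, vanishes at the roots of $w = \prod_{l=1}^{k+1}(s^2+\omega_l^2)$. Then $a(aH-b)/w$ is $O(s^{-3})$ at infinity, so its residues $a(-i)^2/w(-i)$ sum to zero. They are nonnegative, so $a$ has $n > k$ roots, a contradiction.
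\tqed
\end{remark}

\section{Frequency Selection Algorithm}
\label{sec:algorithm}

After a M\"obius transformation of the values, $\cD$ becomes the unit disk and $H$ becomes a function $S_0$ with $\|S_0\| < 1$. We scale this function until it touches the unit circle, remove a lossless section at the point of contact, and repeat. A model is obtained by replacing what remains with a function of degree zero or one. The removal step is Brune's \cite{B31}, in the following form.

\begin{lemma}
\label{lem:section}
Let $T$ have degree $N \ge 1$ and pair $v$, with $\|T\| = 1$. Let $\nu$ be the largest element of $[0,\infty]$ with $|T(j\nu)| = 1$. Define a polynomial $q$ of nominal degree $d$ by
\begin{align*}
(d,q) = (1,\,1) \ \text{ if } \nu = \infty \,, \qquad (d,q) = (1,\,s) \ \text{ if } \nu = 0 \,, \qquad (d,q) = (2,\,s^2+\nu^2) \ \text{ otherwise.}
\end{align*}
Then there are a $2 \times 2$ polynomial matrix $\Theta$ of nominal degree $d$, and a function $S$ of degree $N-d$ with $\|S\| \le 1$ and pair $v'$, such that:
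\begin{enumerate}[label=(\roman*)]
\item $v = \Theta v'$ and $\det \Theta = q^2$.
\item $\form{\Theta(s)x} \ge |q(s)|^2 \form{x}$ for all $s \in \Pi$ and $x \in \CC^2$, with equality on the imaginary axis.
\item At $s = \pm j\nu$, the matrix $\Theta(s)$ has rank one, and $\form{x} = 0$ for every $x$ in its kernel. \tqed
\end{enumerate}
\end{lemma}

A section of degree two skips an order. The next lemma supplies the single frequency that fills the gap.

\begin{lemma}
\label{lem:tone}
Let $S$ be nonconstant, with $\|S\| \le 1$ and $|S(\infty)| < 1$. Then there is $\omega_0 \in [0,\infty)$ such that $\sigma := S(j\omega_0)$ is real and, for all $\omega > \omega_0$ close to $\omega_0$, there is a function $X_\omega$ of degree one satisfying:
\begin{enumerate}[label=(\roman*)]
\item $X_\omega = S$ at $\infty$ and at $\pm j\omega$.
\item $|X_\omega(s)| < 1$ for all $s \in \Pi$ with $|s| > \omega$.
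\item $\sup_{|s| \le \omega} |X_\omega(s) - \sigma| \to 0$ as $\omega \downarrow \omega_0$. \tqed
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Frequency Selection}
\label{alg}
\begin{enumerate}[label=\arabic*.]
\item Start from $S_0$ with $\|S_0\| < 1$. Set $m_0 = 0$ and $i = 1$.
\item If $S_{i-1}$ is constant, stop. Otherwise let $\rho_i = \|S_{i-1}\|$, and let $\nu_i \in [0,\infty]$ be the largest frequency at which $|S_{i-1}| = \rho_i$.
\item Apply Lemma~\ref{lem:section} to $S_{i-1}/\rho_i$ to obtain $d_i$, $q_i$, $\Theta_i$, and $S_i$. Set $m_i = m_{i-1} + d_i$ and $k = m_{i-1}+1$.
\item If $d_i = 1$, set $\omega_k = \omega_k' = \nu_i$.
\item If $d_i = 2$, set $\omega_k = \omega_{k+1} = \omega_{k+1}' = \nu_i$. Apply Lemma~\ref{lem:tone} to $S_{i-1}$, and take $\omega_k'$ slightly above the resulting $\omega_0$.
\item Increase $i$ by one and go to Step~2.
\end{enumerate}
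\end{algorithm}

In Step~5 of Algorithm~\ref{alg} we have $\nu_i < \infty$, so $|S_{i-1}(\infty)| < \rho_i \le 1$ and Lemma~\ref{lem:tone} applies. If $S_0$ has degree $n$, then $S_i$ has degree $n - m_i$, so the algorithm stops with a schedule of length $n$. The pairs $v_i$ of the functions $S_i$ can be scaled so that
\begin{align}
\label{eq:chain}
v_{i-1} = M_i v_i \,, \qquad M_i := \diag(\rho_i,1)\,\Theta_i \,.
\end{align}

The models will have pairs $M_1 \cdots M_r x$, where $x$ replaces $v_r$. The difficulty is that each $M_i$ is singular somewhere on the imaginary axis, and $X_\omega$ may have norm slightly greater than one. The following definition describes vectors that can safely be passed through the product.

\begin{definition}
A nonzero $x \in \CC^2$ is {\em admissible for $S_i$ at $s \in \Pi$} if at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\form{x} > 0$.
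\item $x$ is a multiple of $v_i(s)$.
\item $\form{x} \ge 0$, and there is $\mu \in [0,\infty]$ such that $|S_i(j\mu)| = 1$ and $s \notin \{\pm j\omega : \mu \le \omega \le \infty\}$. \tqed
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:admissible}
If $x$ is admissible for $S_r$ at $s$, then $\form{M_1(s) \cdots M_r(s)\,x} > 0$.
\tqed
\end{lemma}

These lemmas establish the correctness of the algorithm.

\begin{theorem}
\label{thm:core}
Let $S_0$ have degree $n \ge 1$ and $\|S_0\| < 1$. Suppose each $\omega_k'$ in Step~5 is taken sufficiently close to its $\omega_0$. Then for each $1 \le k \le n$ there is a function $\Sh_k$ of degree exactly $k$, with $\|\Sh_k\| < 1$, that matches $S_0$ on the list $\Omega_k$ produced by Algorithm~\ref{alg}.
\tqed
\end{theorem}

\section{Examples}
\label{sec:examples}

\subsection{The First Stage}

If $1/H(j\omega) = R + j\omega L$ with $R,L$ real and $L \ne 0$, then the model learned from $(\omega)$ is $1/(R+Ls)$. For the third-order plant of the Introduction, its pole is $6(\omega^2-1)/(11-\omega^2)$, which is positive for $1 < \omega < \sqrt{11}$.

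The set of good frequencies can be short. For
\begin{align*}
H(s) = \frac{s+1}{s^2+\epsilon s+1} \,, \qquad 0 < \epsilon < 1 \,,
\end{align*}
the learned pole is $((1-\epsilon)\omega^2-1)/(\omega^2-1+\epsilon)$. The model is stable exactly when $1-\epsilon < \omega^2 < 1/(1-\epsilon)$.

\subsection{A Fourth-Order Plant}

Let $H = 4s^2/(s+1)^4$ and $\cD = \{|z| < \rho\}$ with $\rho > 1$. The gain $|H(j\omega)|$ reaches its maximum $1$ only at $\omega = 1$, where $H(j) = 1$. The first section removes the first term of
\begin{align*}
\frac{1+H}{1-H} = \frac{2s}{s^2+1} + \frac{1+S_1}{1-S_1} \,, \qquad S_1 = -\frac{s}{s^2+3s+1} \,.
\end{align*}
The function $S_1$ also peaks only at $\omega = 1$. Hence both sections have degree two, and the orders $1$ and $3$ need provisional frequencies.

For order $1$, take $\omega$ slightly above $1$ and put $\eta = (\omega^2-1)/(2\omega)$. The model is $1/(1-\eta^2+2\eta s/\omega)$, whose gain tends to $1$ as $\omega \downarrow 1$. For order $2$, replace $S_1$ by $S_1(\infty) = 0$. For order $3$, replace $S_1$ by $-4/(3s+12)$, which agrees with it at $\pm 2j$. The results are
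\begin{align*}
\Hh_2 = \frac{s}{s^2+s+1} \,, \qquad \Hh_3 = \frac{-s^2+16s-4}{3s^3+15s^2+19s+12} \,,
\end{align*}
which match $H$ on $(1,1)$ and $(1,1,2)$. Both are stable with gain $1$. For $\Hh_3$, the squared moduli of the denominator and numerator at $j\omega$ differ by $(\omega^2-1)^2(9\omega^2+128)$. By Proposition~\ref{prop:continuity}, the regular lists $(1,1+\epsilon)$ and $(1,1+\epsilon,2)$ give stable models of gain below $\rho$ for all small $\epsilon > 0$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:learn}}

The signal $\xih$ is a sum of sinusoids and an exponentially decaying term, so it is stationary. For $p = (p_1,p_2) \in \RR^{2k}$, the transfer function from $u$ to $p\T\xih$ is $(p_1H+p_2)/f$. Hence
\begin{align*}
p\T R[\xih]\, p = \sum_{i=1}^k \frac{A_i^2}{2} \left| \frac{p_1H+p_2}{f}(j\omega_i) \right|^2 .
\end{align*}
Suppose this is zero. Then $p_1 b + p_2 a$ vanishes at the $2k$ points $\pm j\omega_i$. Since $\Hh(\infty) = H(\infty) = 0$, we have $\deg b < k$. Thus $p_1b+p_2a$ has degree less than $2k$ and is identically zero. As $a$ and $b$ are coprime, $a$ divides $p_1$, which forces $p_1 = 0$ and then $p_2 = 0$. Therefore $R[\xih] \succ 0$ and $\xih$ is PE.

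Let $\theta = (f-a,b)$ and $\delta = \theta\T\xih - y$. The transfer function from $u$ to $\delta$ is $(b-aH)/f$, which vanishes at the input frequencies. So $\delta \to 0$ exponentially. The error $\tilde\theta = \thh - \theta$ satisfies
\begin{align*}
\dot{\tilde\theta} = -\gamma \xih \xih\T \tilde\theta - \gamma \delta \xih \,.
\end{align*}
This is an exponentially stable linear system with an exponentially decaying input. Hence $\tilde\theta$ and $e = \tilde\theta\T\xih + \delta$ tend to zero exponentially.

\subsection{Proof of Proposition~\ref{prop:continuity}}

Define $w_\Omega = \prod_{i=1}^k (s^2+\omega_i^2)/(1+\omega_i^2)$, where a factor with $\omega_i = \infty$ equals $1$. This nonzero polynomial depends continuously on $\Omega \in [0,\infty]^k$ and is coprime to $\alpha$. Consider the linear map
\begin{align*}
\cL_\Omega(a',b',p') = \beta a' - \alpha b' - w_\Omega\, p'
\end{align*}
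on polynomials with $\deg a' \le k$, $\deg b' < k$, and $\deg p' < n-k$. Its domain has dimension $n+k+1$, and its values are polynomials of degree less than $n+k$.

Suppose $a'$ and $b'$ are coprime and $\deg a' = k > \deg b'$. We claim that $b'/a'$ matches $H$ on $\Omega$ if and only if $\cL_\Omega(a',b',p') = 0$ for some $p'$ with $\deg p' < n-k$. We have $H - b'/a' = (\beta a' - \alpha b')/(\alpha a')$. If $l$ entries of $\Omega$ are infinite, then $\deg w_\Omega = 2k-2l$, and the condition at $\infty$ says that $\deg(\beta a' - \alpha b') \le n+k-1-2l$. At a root of $w_\Omega$, the polynomials $\beta a' - \alpha b'$ and $\alpha a'$ cannot both vanish, by coprimeness. The conditions at the finite points therefore say that $w_\Omega$ divides $\beta a' - \alpha b'$. This proves the claim.

In particular, $\cL_\Omega(a,b,p) = 0$ for some $p$. Let $(a',b',p')$ be any element of the kernel. Then
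\begin{align*}
\alpha\,(ab' - a'b) = w_\Omega\,(a'p - ap') \,.
\end{align*}
So $\alpha$ divides $a'p - ap'$, which has degree less than $n$ and is therefore zero. Thus $ab' = a'b$. Since $a,b$ are coprime and $\deg a = k$, the triple $(a',b',p')$ is a constant multiple of $(a,b,p)$.

The kernel of $\cL_\Omega$ is thus a line, and $\cL_\Omega$ is onto. For $\Omega'$ near $\Omega$, the map $\cL_{\Omega'}$ is also onto, and its kernel is a line that depends continuously on $\Omega'$. Normalize a generator so that $a'$ is monic of degree $k$. Then $(a',b') \to (a,b)$ as $\Omega' \to \Omega$. Coprimeness persists near $(a,b)$, so the claim completes the proof.

\subsection{Proof of Proposition~\ref{prop:negative}}

Let $K(s) = \sum_{l=1}^N 1/(1-ls)$. Its Taylor coefficients at $0$ are the moments of the counting measure on $\{1,\ldots,N\}$. For $k \le N$, the $k$-point Gauss rule of this measure has distinct nodes $t_i \in [1,N]$ and weights $g_i > 0$, and it is exact up to degree $2k-1$. Hence $K_k = \sum_{i=1}^k g_i/(1-t_is)$ has degree $k$, has only positive poles, and satisfies $K - K_k = O(s^{2k})$ at $0$.

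Let $P$ be the Taylor polynomial of $(s+1)^{2N}K$ at $0$ up to degree $2N-1$, and put $H_0 = P/(s+1)^{2N}$. Then $H_0$ is stable and strictly proper, and $H_0 - K = O(s^{2N})$. If $H_0$ had degree at most $N$, then $H_0 - K$ would have degree at most $2N$ and $2N+1$ zeros, counting $\infty$. It would vanish identically, which is impossible since $K$ is unstable. So the order of $H_0$ lies in $(N,2N]$.

Each $K_k$ matches $H_0$ on $(0,\ldots,0)$. By Proposition~\ref{prop:continuity} there is $\epsilon > 0$ such that, for all $k \le N$ and $\Omega \in [0,\epsilon]^k$, a function of degree $k$ with all its poles in the open right half-plane matches $H_0$ on $\Omega$. The plant $H(s) = H_0(\epsilon s/\omega_{\max})$ has the required property.

\subsection{Proof of Lemma~\ref{lem:section}}

The function $Z = (1+T)/(1-T)$ is PR of degree $N$. In the coordinates $(V,I) = (x_2+x_1,\,x_2-x_1)$, a pair for $T$ becomes a pair for $Z$, and $\form{x} = \re(V\bar I)$. We construct $\Theta$ in these coordinates, together with a PR function $Z'$ of degree $N-d$, and we set $S = (Z'-1)/(Z'+1)$. Replacing $T$ by $-T$ replaces $Z$ by $1/Z$. This does not affect the claim, because $\diag(-1,1)$ preserves $\form{\cdot}$.

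If $\nu = \infty$ or $\nu = 0$, we may therefore assume that $Z$ has a pole at $j\nu$. By \eqref{eq:parts}, $Z = \kappa s + Z'$ or $Z = \kappa/s + Z'$, with $Z'$ PR of degree $N-1$. Take, respectively,
\begin{align*}
\Theta = \begin{bmatrix} 1 & \kappa s \\ 0 & 1 \end{bmatrix} \qquad \text{or} \qquad \Theta = \begin{bmatrix} s & \kappa \\ 0 & s \end{bmatrix} .
\end{align*}
In both cases $\det\Theta = q^2$, and $(V,I) = \Theta\,(V',I')$ gives
\begin{align*}
\re(V\bar I) = |q|^2 \re(V'\bar I') + \kappa \re(s)\,|I'|^2 \,.
\end{align*}
At $j\nu$ the matrix has rank one, with kernel $I' = 0$.

Now let $0 < \nu < \infty$. Then $|T(\infty)| < 1$, so $0 < Z(\infty) < \infty$. The value $Z(j\nu)$ is imaginary or infinite, and we may assume that $Z(j\nu) = -j\nu L$ with $L \ge 0$. The PR function $Z + Ls$ vanishes at $\pm j\nu$. By \eqref{eq:parts} there is $\kappa > 0$ such that
\begin{align*}
Y = \frac{1}{Z+Ls} - \frac{\kappa s}{q}
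\end{align*}
is PR and finite at $\pm j\nu$. It is not identically zero, since otherwise $Z$ would be odd.

If $L = 0$, put $L' = 0$ and $Z' = 1/Y$, which has degree $N-2$. If $L > 0$, then $Y$ has degree $N-1$ and $Y = (1/L-\kappa)/s + O(s^{-2})$ at infinity. The PR function $1/Y$ then has a pole at $\infty$, so by \eqref{eq:parts} we have $\kappa L < 1$, and the principal part is $L's$ with $L' = L/(1-\kappa L)$. Put $Z' = 1/Y - L's$, which is PR of degree $N-2$. In both cases $L' - L = \kappa LL'$. Define
\begin{align*}
\Theta = \begin{bmatrix} 1 & -Ls \\ 0 & 1 \end{bmatrix}
\begin{bmatrix} q & 0 \\ \kappa s & q \end{bmatrix}
\begin{bmatrix} 1 & L's \\ 0 & 1 \end{bmatrix}
= \begin{bmatrix} q - \kappa L s^2 & \kappa LL'\nu^2 s \\ \kappa s & q + \kappa L' s^2 \end{bmatrix} .
\end{align*}
This matrix has degree two and determinant $q^2$. Let $(V,I) = \Theta\,(V',I')$ and $W = V' + L'sI'$. Then $I = \kappa sW + qI'$ and $V = qW - LsI$. Using $\re(q\bar s) = \re(s)(|s|^2+\nu^2)$, we obtain
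\begin{align*}
\re(V\bar I) = |q|^2\re(V'\bar I') + \re(s)\Bigl( \kappa\nu^2|W|^2 + \kappa|sW|^2 + L'|qI'|^2 - L\,|\kappa sW + qI'|^2 \Bigr) \,.
\end{align*}
The bracket is nonnegative. This is clear if $L = 0$. If $L > 0$, it follows from the Cauchy--Schwarz inequality, since $\kappa + 1/L' = 1/L$. At $s = \pm j\nu$ the matrix has rank one, with kernel $W = 0$. There $V' = -L'sI'$, so $\re(V'\bar I') = 0$.

We have proved (iii) in all cases, and (ii) for finite $s$. Dividing by $|s|^{2d}$ and letting $s \to \infty$ along the imaginary axis gives (ii), with equality, at $\infty$. Finally, by construction $\Theta v'$ is a polynomial vector of degree at most $N$ whose entries have ratio $T$. Since $T$ has degree $N$, this vector is a constant multiple of $v$. Rescaling $v'$ gives (i).

\subsection{Proof of Lemma~\ref{lem:tone}}

Let $c = S(\infty)$. The maps $z \mapsto \pm(z-c)/(1-cz)$ preserve degrees, real values, and the unit disk, and they and their inverses are continuous near the closed unit disk. After composing $S$ with one of them, we may assume that $S(\infty) = 0$ and that $S$ takes a positive value on the real half-line $(0,\infty)$. It then takes an interval of positive values there.

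The function $\im S(j\omega)$ is odd and rational in $\omega$. It is not identically zero, for otherwise $S(s) = S(-s)$, and $S$ would have no poles at all. So the closed curve $\omega \mapsto S(j\omega)$ meets the real axis at only finitely many $\omega$. Choose a number $t > 0$ that is off the curve and is a value of $S$ on $(0,\infty)$. By the argument principle, the curve winds clockwise around $t$ at least once. Hence it crosses the ray $(t,\infty)$ from the upper to the lower half-plane at some finite $\omega_0$. By oddness the crossing at $-\omega_0$ has the same direction, so we may take $\omega_0 \ge 0$.

Thus $\sigma = S(j\omega_0) \in (0,1]$, and $\im S(j\omega) < 0$ for $\omega$ slightly above $\omega_0$. For these $\omega$, write $1/S(j\omega) = R + j\omega L$ with $R,L$ real. Then $L > 0$, while $R \to 1/\sigma > 0$ and $\omega L \to 0$ as $\omega \downarrow \omega_0$. Put $X_\omega = 1/(R+Ls)$. Property (i) is immediate, and (iii) follows from $|Ls| \le \omega L$. For finite $s \in \Pi$ with $|s| > \omega$,
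\begin{align*}
|R+Ls|^2 \ge R^2 + L^2|s|^2 > R^2 + L^2\omega^2 = |S(j\omega)|^{-2} \ge 1 \,.
\end{align*}
Together with $X_\omega(\infty) = 0$, this gives (ii).

\subsection{Proof of Lemma~\ref{lem:admissible}}

We show that if $i \ge 1$ and $x$ is admissible for $S_i$ at $s$, then $M_i(s)x$ is admissible for $S_{i-1}$ at $s$. Note that the zeros of $q_i$ are exactly $\pm j\nu_i$, and that $\diag(\rho_i,1)$ does not decrease $\form{\cdot}$. There are three cases.

(a) Suppose $\form{x} > 0$. If $q_i(s) \ne 0$, then $\form{M_i(s)x} > 0$ by Lemma~\ref{lem:section}(ii). If $q_i(s) = 0$, then $M_i(s)$ has rank one and $x$ is not in its kernel, by Lemma~\ref{lem:section}(iii). By \eqref{eq:chain} its range is spanned by $v_{i-1}(s)$. Hence $M_i(s)x$ satisfies (b).

(b) If $x$ is a nonzero multiple of $v_i(s)$, then $M_i(s)x$ is the same multiple of $v_{i-1}(s)$.

(c) Suppose (c) holds with frequency $\mu$. At $j\mu$, the equality in Lemma~\ref{lem:section}(ii) gives $\form{\Theta_iv_i} = |q_i|^2\form{v_i} = 0$. Since $\Theta_iv_i$ is a pair for $S_{i-1}/\rho_i$, this means $|S_{i-1}(j\mu)| = \rho_i$. As $\nu_i$ is the {\em largest} such frequency, $\nu_i \ge \mu$. Therefore $q_i(s) \ne 0$, and $z = \Theta_i(s)x$ is nonzero with $\form{z} \ge 0$. In particular $z_2 \ne 0$. If $\rho_i < 1$, then $\form{M_i(s)x} \ge (1-\rho_i^2)|z_2|^2 > 0$. If $\rho_i = 1$, then $M_i(s)x = z$ satisfies (c) with the same $\mu$.

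By induction, $M_1(s)\cdots M_r(s)x$ is admissible for $S_0$ at $s$. Since $\|S_0\| < 1$, condition (c) cannot hold for $S_0$, and (b) implies (a). The lemma follows, including for $r = 0$.

\subsection{Proof of Theorem~\ref{thm:core}}

Fix $k$, let $r$ be the largest index with $m_r \le k$, and put $M = M_1 \cdots M_r$. Then either $k = m_r$, or $k = m_r+1$ and $d_{r+1} = 2$. We first find a function $X$ of degree $k - m_r$ whose pair $x$ satisfies
\begin{align}
\label{eq:positive}
\form{M(s)x(s)} > 0 \qquad \text{for all } s \in \Pi \,.
\end{align}

First suppose $k = m_r$. Let $X$ be the constant $S_r(\infty)$, with pair $x = v_r(\infty)$. If $|X| < 1$, then $x$ satisfies (a) at every $s$. If $|X| = 1$, then $x$ satisfies (b) at $\infty$, and it satisfies (c) with $\mu = \infty$ at every finite $s$. Lemma~\ref{lem:admissible} gives \eqref{eq:positive}.

Next suppose $k = m_r+1$. Let $\omega_0$, $\sigma$, and $X = X_\omega$ be given by Lemma~\ref{lem:tone} for $S_r$, where $\omega = \omega_k'$. For $\omega$ close to $\omega_0$, the function $X$ is finite on $\Pi$, so $x(s)$ is a nonzero multiple of $(X(s),1)$. If $|s| > \omega$, this vector satisfies (a), and the inequality in \eqref{eq:positive} holds.

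For the remaining points, consider the compact set $B = \{s \in \Pi : |s| \le \omega_0\}$. The vector $(\sigma,1)$ is admissible for $S_r$ at every point of $B$. Indeed, if $|\sigma| < 1$ it satisfies (a). If $|\sigma| = 1$, it satisfies (b) at $\pm j\omega_0$, because $\sigma$ is real, and it satisfies (c) with $\mu = \omega_0$ on the rest of $B$. By Lemma~\ref{lem:admissible}, the continuous function $(s,z) \mapsto \form{M(s)(z,1)}$ is positive on $B \times \{\sigma\}$, and hence on a neighborhood of that set in $\CC^2$. By Lemma~\ref{lem:tone}(iii), once $\omega$ is close enough to $\omega_0$, this neighborhood contains $(s,X_\omega(s))$ for all $s \in \Pi$ with $|s| \le \omega$. This proves \eqref{eq:positive}.

In both cases, let $\hat v = Mx$, which has nominal degree $k$. By \eqref{eq:positive} it does not vanish on $\Pi$. It does not vanish in the open left half-plane either, since $M$ is invertible there and $x$ vanishes nowhere. So $\hat v$ is a pair for a function $\Sh_k$ of degree exactly $k$. By \eqref{eq:positive} and the compactness of $\Pi$, we have $\|\Sh_k\| < 1$.

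Finally, \eqref{eq:chain} gives
\begin{align*}
\det \begin{bmatrix} v_0 & \hat v \end{bmatrix} = \Bigl( \prod_{i=1}^r \rho_i q_i^2 \Bigr) \det \begin{bmatrix} v_r & x \end{bmatrix} .
\end{align*}
The factor $q_i^2$ has exactly the zeros required by $d_i$ entries equal to $\nu_i$. The last determinant vanishes at $\infty$, and in the second case also at $\pm j\omega_k'$. The difference $S_0 - \Sh_k$ is the left side divided by the second entries of $v_0$ and $\hat v$, which have no zeros on $\Pi$. Hence $\Sh_k$ matches $S_0$ on $\Omega_k$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\phi$ be a real M\"obius map of $\cD$ onto the unit disk. Then $S_0 = \phi \circ H$ has degree $n$, and $\|S_0\| < 1$ because $H(\Pi)$ is compact. Apply Theorem~\ref{thm:core}, and put $\Hh_k = \phi^{-1} \circ \Sh_k$. This function has degree $k$ and maps $\Pi$ into $\cD \subset \CC$, so it is stable. Since $\phi^{-1}$ is analytic on the unit disk, $\Hh_k$ matches $H$ on $\Omega_k$. In particular it is strictly proper.

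Among polynomials $(a,b)$ with $a$ monic of degree $k$ and $\deg b < k$, those with $a$ Hurwitz form an open set, on which $b/a$ varies continuously in the norm $\|\cdot\|$. The condition $(b/a)(\Pi) \subset \cD$ is therefore open as well. By Proposition~\ref{prop:continuity}, there is an open neighborhood $U_k \subset [0,\infty]^k$ of $\Omega_k$ such that, on every list in $U_k$, the plant is matched by a stable function of degree $k$ that maps $\Pi$ into $\cD$.

Now move $\omega_1,\ldots,\omega_n$ and the provisional frequencies slightly, so that they become distinct, positive, and finite, while each of the $n$ lists stays in its $U_k$. The result is a regular schedule. Proposition~\ref{prop:learn} applies to every regular list in $U_k$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:spr}}

Since $H$ is SPR, it is PR and has no finite zeros in $\Pi$. By \eqref{eq:parts}, $1/H = \kappa s + Z$, where $\kappa > 0$ and $Z$ has degree $n-1$ and no poles in $\Pi$. On the imaginary axis $\re Z = \re H/|H|^2$, which is positive and has a positive limit at infinity. So $Z$ maps $\Pi$ into the open right half-plane.

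Put $\Zh_0 = Z(\infty)$. If $n > 1$, apply Theorem~\ref{thm:core} to $(Z-1)/(Z+1)$ and transform back. This gives a schedule of length $n-1$ and functions $\Zh_l$ of degree $l$, for $1 \le l \le n-1$, that map $\Pi$ into the open right half-plane and match $Z$ on its lists. Define
\begin{align*}
\Hh_k = \frac{1}{\kappa s + \Zh_{k-1}} \,, \qquad k = 1,\ldots,n \,.
\end{align*}
Each $\Hh_k$ is SPR of degree $k$. Moreover $H - \Hh_k = H\Hh_k(\Zh_{k-1} - Z)$, and $H\Hh_k$ has a double zero at $\infty$. So $\Hh_k$ matches $H$ on the list obtained by placing $\infty$ in front of the list for $\Zh_{k-1}$, which is empty when $k = 1$. These lists form a schedule of length $n$.

For $a$ monic and Hurwitz of degree $k$ and $\deg b < k$, the function $b/a$ is SPR exactly when the polynomial $\re\bigl(b(j\omega)a(-j\omega)\bigr)$, whose degree is at most $2k-2$, is positive on $\RR$ and has a positive coefficient of $\omega^{2k-2}$. This is an open condition on $(a,b)$. The proof now ends as that of Theorem~\ref{thm:main}, using Propositions~\ref{prop:continuity} and~\ref{prop:learn}.

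\section{Conclusion}

For every stable, strictly proper SISO plant, an incremental learner can hold a stable model at every stage, with one sinusoid per order and no change to the observer or the gradient law. The frequencies must be adapted to the plant, and suitable ones are located by peaks and real axis crossings of successive Nyquist plots.

Several questions remain. The construction assumes access to the exact frequency response, and a continuous time law that finds the frequencies during learning would bring it closer to the setting of \cite{GB26}. We have not bounded the model error away from the input frequencies, nor the rate of convergence, which may be slow when two frequencies are close. We also do not know whether the provisional frequencies can always be avoided, so that a single sequence serves all orders.

\end{document}
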